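# The minimax risk of attribute-efficient regression with correlated attributes

Claude

*Autonomous unpublished manuscript*

*Keywords:* limited attribute observation, minimax risk, missing covariates, two-phase sampling, volume sampling

## Abstract

In attribute-efficient regression, a learner may observe only $k$ of the $d$ attributes of each of $n$ training examples. The standard guarantees depend on the attributes through their number or their individual second moments, and so leave open how much correlation between attributes can help. We determine the minimax risk for every known covariance matrix, every $k$ and every $n$, up to a universal constant. It is attained by a non-adaptive design with matrix-weighted imputation, and the lower bound covers all adaptive learners. We then obtain explicit rates. For eigenvalues $j^{-\alpha}$, the worst-case risk is of order $n^{-\alpha/(\alpha+1)}+(nk^\alpha)^{-\alpha/(2\alpha+1)}$ once $k$ is at least polylogarithmic in $n$. When the covariance is unknown, we improve the rate $\sqrt{d/(kn)}$ of Hazan and Koren to $\sqrt{(1+dt/k)/n}$ after a pilot phase, where $t$ bounds the variance outside the top $k$ principal components. We prove a matching lower bound.

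## 1 Introduction

In many prediction problems the outcome is cheap to record and the covariates are costly. A patient may agree to only a few diagnostic tests, and a genetic study may measure only some of the variants of each participant. The *limited attribute observation* model [1, 2] describes this situation. The learner chooses $k$ attributes of each training example, and its predictor is evaluated on complete examples.

Attributes in such applications are usually strongly correlated, and their covariance is often available from a reference panel. Practitioners therefore impute the attributes that they did not measure. The learning guarantees in this model do not account for this. Hazan and Koren [3] obtained the worst-case rate for ridge regression, and Kukliansky and Shamir [4] improved it using the diagonal of the covariance matrix. To our knowledge, the optimal risk for a given covariance matrix has remained open, as has the question of whether attaining it requires choosing attributes adaptively.

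We answer both questions. First, we characterize the minimax risk for every covariance matrix up to a factor of 108, and attain it non-adaptively. Second, we give a polynomial-time estimator whose risk bound depends only on the eigenvalues. For most eigenbases, this bound is optimal up to a logarithmic factor in $k$. Third, we remove that logarithm for power-law spectra, unless $k$ is very small. Fourth, we improve the Hazan–Koren rate in their own model, where the covariance is unknown.

Section 2 states the problem. Section 3 introduces the estimator and Section 4 gives its spectral analysis. Section 5 treats unknown covariance. Sections 6 and 7 discuss related work and limitations. All proofs are in the Appendix.

## 2 Problem set-up

### 2.1 Notation & parameter of interest

Let $X\in\mathbb R^d$ and $Y\in[-1,1]$, and let $L(\beta)=\mathbb E(Y-X^\top\beta)^2$. We call $\Sigma=\mathbb E[XX^\top]$ the covariance, although $X$ need not be centered. Until Section 5, $\Sigma$ is known and $0\prec\Sigma\preceq I$. The target is $\beta^*=\Sigma^{-1}\mathbb E[XY]$.

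Let $\mathcal P(\Sigma)$ contain all laws of $(X,Y)$ with covariance $\Sigma$ and $\|\beta^*\|\le1$. We do not assume that $\mathbb E[Y\mid X]$ is linear or that $X$ is bounded.

The learner processes $n$ independent examples in order. For each, it sees $Y$ and then requests at most $k\le d$ coordinates of $X$, one at a time. Each request may be randomized and may depend on everything seen so far. The minimax risk is
$$\mathcal R_n(\Sigma,k)=\inf_{\text{learners}}\ \sup_{P\in\mathcal P(\Sigma)}\ \mathbb E\big[L(\hat\beta)-L(\beta^*)\big].$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_j$. Define
$$T_s=\sum_{j>s}\lambda_j,\qquad \tau_k=\min_{0\le s<k}\frac{T_s}{k-s}.$$
Thus $\tau_k\le\operatorname{tr}\Sigma/k$, and $\tau_k=0$ for $k>d$.

For $S\subseteq[d]$, let $\Sigma_S$ be the principal submatrix, and let $\Sigma_S^+$ be its inverse padded with zeros to size $d\times d$. Then
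$$\Pi_S=\Sigma^{1/2}\Sigma_S^+\Sigma^{1/2}$$
is the orthogonal projection onto the span of $\{\Sigma^{1/2}e_i:i\in S\}$. Matrix norms are spectral unless marked otherwise. The constants in $c$, $C$ and $\lesssim$ are universal unless stated otherwise.

### 2.2 Existing attribute-efficient methods

Existing methods assume $\|X\|\le1$ and run stochastic gradient descent on inverse probability weighted attributes. Uniform sampling gives excess risk of order $\sqrt{d/(kn)}$ over the unit ball, which is optimal in the worst case [3]. Sampling attribute $i$ in proportion to $\sqrt{\Sigma_{ii}}$ replaces $d$ by $k+(\sum_i\sqrt{\Sigma_{ii}})^2$ [4]. If $\Sigma_{ii}=1/d$ for all $i$, the two bounds have the same order, however strongly the attributes are correlated.

## 3 The weighted imputation estimator

Fix a distribution $\nu$ on $k$-subsets of $[d]$ and a $d\times d$ weight matrix $A$. For example $i$, draw $S_i\sim\nu$ independently, observe the coordinates in $S_i$, and form the linear imputation $\hat X_i=\Sigma\Sigma_{S_i}^+X_i$. The *weighted imputation* (WI) estimator is
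$$\hat\beta^{\rm WI}=\Sigma^{-1/2}A\,\Sigma^{-1/2}\,\frac1n\sum_{i=1}^nY_i\hat X_i .$$

Its risk is controlled by the average projection $Q=\mathbb E_\nu\Pi_S$. Let
$$\mathcal Q_k=\operatorname{conv}\{\Pi_S:|S|=k\},\qquad \mathcal G=\{\Gamma\succeq0:\operatorname{tr}(\Sigma^{-1}\Gamma)\le1\},$$
and define
$$f(\Gamma,Q)=\operatorname{tr}\Big\{\Gamma^{1/2}\big(I+n\Gamma^{1/2}Q\Gamma^{1/2}\big)^{-1}\Gamma^{1/2}\Big\},\qquad V_n(\Sigma,k)=\min_{Q\in\mathcal Q_k}\max_{\Gamma\in\mathcal G}f(\Gamma,Q).$$

**Proposition 1 (Minimax risk for every covariance).** *For all $\Sigma$, $k$ and $n$,*
$$\tfrac1{108}V_n(\Sigma,k)\le\mathcal R_n(\Sigma,k)\le V_n(\Sigma,k).$$
*The upper bound is attained by a WI estimator. The lower bound holds even over laws with $X\sim N(0,\Sigma)$ and $Y\in\{-1,1\}$.*

The WI design is fixed before any data are seen. Adapting to the label, to earlier examples, or to the attributes already revealed in the current example therefore improves the minimax risk by at most a constant factor.

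## 4 Spectral analysis of the WI estimator

We now evaluate $V_n$ using *volume sampling*, $\nu(S)\propto\det\Sigma_S$, which can be drawn in polynomial time [16]. With $\lambda_{d+1}=0$, put
$$F_n(\tau)=\min_{0\le m\le d}\Big\{\lambda_{m+1}+\frac1n\sum_{j\le m}\Big(1+\frac{\tau}{\lambda_j}\Big)\Big\}.$$
The quantity $F_n(0)$ is the usual rate with complete data.

**Proposition 2 (Risk under volume sampling).** *Under volume sampling, explicit weight matrices give the following guarantees.*

*(i) The excess risk is at most $F_n(\tau_k)$ throughout $\mathcal P(\Sigma)$.*

*(ii) For any given $\mu>0$, with no restriction on $\|\beta^*\|$,*
$$\mathbb EL(\hat\beta^{\rm WI})\le\min_\beta\{L(\beta)+\mu\|\beta\|^2\}+\frac1n\sum_j\frac{\lambda_j(\lambda_j+\tau_k)}{(\lambda_j+\mu)^2}.$$
*In particular, if $\operatorname{tr}\Sigma\le1$, a suitable $\mu$ gives excess risk at most $2n^{-1/2}+2(nk)^{-1/3}$ over the unit ball, in any dimension.*

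**Example 1 (Factor model).** Let $r$ eigenvalues equal $1/(2r)$, let the others equal $1/\{2(d-r)\}$, and let $k\ge2r$. Then $\tau_k\le1/(2r)$, so the risk is at most $1/d+2r/n$. If $\Sigma$ has constant diagonal, the bounds of Section 2.2 are uninformative until $n$ is of order $d/k$.

The next result shows that Proposition 2 is nearly the best bound available from the eigenvalues.

**Proposition 3 (Lower bound for most eigenbases).** *Fix the eigenvalues, draw the eigenbasis from Haar measure, and let $k'=\lceil800k\log(ed/k)\rceil$. With probability at least $1-1/(10d^3)$, simultaneously for all $n$,*
$$\mathcal R_n(\Sigma,k)\ge F_n(\tau_{k'})/648 .$$

For power laws, a refinement of the same argument removes the logarithm.

**Proposition 4 (Power-law spectra).** *Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, let $d\ge4n^{1/(\alpha+1)}$, and put*
$$\psi=n^{-\alpha/(\alpha+1)}+(nk^\alpha)^{-\alpha/(2\alpha+1)}.$$
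*With the supremum taken over all eigenbases,*
$$\frac{c_\alpha\,\psi}{1+\{\log(en)\}^\alpha/k}\le\sup\mathcal R_n(\Sigma,k)\le C_\alpha\,\psi .$$

The bounds match when $k\ge\{\log(en)\}^\alpha$. The complete-data rate is attainable in every eigenbasis exactly when $k$ is at least of order $n^{1/(\alpha+1)}$. Below that threshold the risk depends on $nk^\alpha$, so doubling the attribute budget is worth more than doubling the sample. The worst-case rate of [3] depends only on $nk$.

**Remark 1.** The eigenvalues alone do not determine $\mathcal R_n$. Let $\Sigma$ be diagonal with $\lambda_j=j^{-\alpha}$, and let $k=1$. Sampling uniformly from the first $m$ coordinates gives risk at most $m^{-\alpha}+m^2/n$. The resulting rate $n^{-\alpha/(\alpha+2)}$ is polynomially faster than $\psi$. Proposition 1 captures this dependence on the basis.

## 5 Estimation with unknown covariance

We now adopt the model of [3]. The covariance is unknown and may be singular, $\|X\|\le1$, and $|Y|\le1$. The learner must output a vector in the unit ball and compete with the best such vector. Its only additional input is a number $t\in(0,1]$ with $T_k\le t$. The choice $t=1$ is always valid.

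A pilot phase selects a set $S$ of $2k$ attributes and fits an imputation $\hat X$ based on $X_S$. For each later example, we also observe $k$ independent uniform coordinates $i_1,\dots,i_k$ and form
$$\tilde X=\frac dk\sum_{l=1}^kX_{i_l}e_{i_l}-\Big(\frac dk\sum_{l=1}^k\hat X_{i_l}e_{i_l}-\hat X\Big).\tag{1}$$
The first term is the estimator used in [3]. The term in parentheses is the error that the same estimator makes on the imputed vector, all of whose entries are known. Subtracting it preserves unbiasedness, whatever the quality of $\hat X$.

**Proposition 5 (Unknown covariance).** *Let $d\ge3k+1$, and allow $3k+1$ attributes per example, including during the pilot.*

*(i) If $n\ge Ck^2d^2(\log d)^5/t$, a polynomial-time learner satisfies*
$$\mathbb EL(\hat\beta)-\min_{\|\beta\|\le1}L(\beta)\le C\sqrt{\frac{1+dt/k}{n}}$$
*for every law with $T_k\le t$.*

*(ii) Suppose $d\ge Ck$, $t\ge k/d$ and $16d^3/(kt)\le n\le e^{d/4}$. Every learner has excess risk at least $c\sqrt{dt/(kn)}$ under some such law.*

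After a pilot whose size does not depend on the target accuracy, the sample complexity of [3] thus falls by a factor of order $\min(1/t,\,d/k)$.

## 6 Related literature

### 6.1 Two-phase sampling and missing covariates

Estimator (1) is a difference estimator [6]. It has the augmented form of Chen and Chen [7], with coordinates sampled in place of individuals. Gronsbell et al. [8] interpret the optimal matrix weight in that form as an orthogonal projection of the complete-data estimating function onto an observable one. The WI estimator likewise combines a projection onto observed variables with a matrix weight. Sums of the matrices $\Sigma_S^+$ also appear in multilevel best linear unbiased estimation [9].

Risebrow and Berrett [10] study linear regression with missing covariates and unlabeled data. There the missingness is given, whereas here the learner chooses it. Bullins, Hazan and Koren [5] study how many attributes are needed for learning to be possible under various losses.

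### 6.2 Minimax estimation over ellipsoids

The near-optimality of linear estimators over ellipsoids is classical [11, 12]. Trace functionals like $f$ characterize the risk when the observation operator is random but not chosen by the learner [13]. Our lower bound uses the van Trees inequality [14]. The added ingredient is a family of binary labels for which the information in any adaptive record is bounded by an element of $\mathcal Q_k$.

### 6.3 Volume sampling

Volume sampling was introduced for column subset selection [15]. Inequality (4) below is due to Guruswami and Sinop [16]. Formula (3) is known from work on coordinate descent [17], and [18] gives its analogue for subsets of random size. We include the short proofs of both.

## 7 Discussion

Proposition 1 determines the minimax risk of attribute-efficient regression for every known covariance, up to a constant. Three limitations remain. Its optimal design ranges over $\binom dk$ subsets, and we give no polynomial-time method that finds it for every $\Sigma$. For general spectra, the explicit bounds of Propositions 2 and 3 differ by a logarithmic factor in $k$. Finally, Proposition 5 is optimal over the class $T_k\le t$ in the stated range, but it does not attain $V_n(\Sigma,k)$ for each unknown $\Sigma$.

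## Appendix: Theoretical results

### A.1 Standard facts

We use Sion's minimax theorem and the following results.

**F.1** [21]. Let $g_j$ be independent standard normal variables, and let $w_j\in[0,1]$ have sum $b$. Then $|\sum_jw_jg_j^2-b|\le2\sqrt{bx}+2x$ with probability at least $1-2e^{-x}$. Also $\mathbb P(\chi_k^2>2k+3x)\le e^{-x}$.

**F.2** [22]. A 1-Lipschitz function of a standard Gaussian vector falls $x$ below its median with probability at most $e^{-x^2/2}$. An $m\times k$ standard Gaussian matrix has norm above $\sqrt m+\sqrt k+x$ with probability at most $e^{-x^2/2}$.

**F.3** [23]. Take $N$ i.i.d. positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $R$. For $\zeta\in(0,1)$, their average lies between $(1-\zeta)I$ and $(1+\zeta)I$ with probability at least $1-2p\exp\{-N\zeta^2/(3R)\}$.

**F.4** [19, 20]. Let $K\succ0$. Consider the chain on $s$-subsets that deletes a uniform element, leaving $S'$, and then adds $i\notin S'$ with probability proportional to $\det K_{S'\cup\{i\}}$. From any start, after $Cs\log(2s)$ steps it is within total variation distance $1/8$ of volume sampling for $K$.

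### A.2 Results for the WI estimator

**Proof of Proposition 1.** Put $Z=\Sigma^{-1/2}X$, $\theta=\Sigma^{1/2}\beta^*=\mathbb E[YZ]$ and $\hat\theta=\Sigma^{1/2}\hat\beta$. The excess loss is $\|\hat\theta-\theta\|^2$.

*Upper bound.* For the WI estimator, $\hat\theta=A\,n^{-1}\sum_iY_i\Pi_{S_i}Z_i$. Each term $Y_i\Pi_{S_i}Z_i$ has mean $Q\theta$. Since $|Y|\le1$ and $\mathbb EZZ^\top=I$, its second-moment matrix is at most $Q$. The risk is therefore at most
$$\|(I-AQ)\Sigma^{1/2}\|^2+\frac{\operatorname{tr}(AQA^\top)}n=\max_{\Gamma\in\mathcal G}H(A,\Gamma),\tag{2}$$
where $H(A,\Gamma)=\operatorname{tr}\{(I-AQ)\Gamma(I-AQ)^\top\}+\operatorname{tr}(AQA^\top)/n$.

Take independent $\vartheta\sim N(0,\Gamma)$ and $\xi\sim N(0,I)$. Then $H(A,\Gamma)$ is the mean squared error of $A(Q\vartheta+n^{-1/2}Q^{1/2}\xi)$ as an estimator of $\vartheta$. The Gaussian posterior formula gives $\inf_AH(A,\Gamma)=f(\Gamma,Q)$.

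The function $H$ is convex in $A$ and affine in $\Gamma$, and $\mathcal G$ is compact and convex. By Sion's theorem, the infimum of (2) over $A$ is $\max_\Gamma f(\Gamma,Q)$. It is attained, because (2) depends only on the restriction of $A$ to the range of $Q$ and is coercive there. Minimizing over $Q$ proves the upper bound.

The function $f$ is continuous and convex in $Q$. It is concave in $\Gamma$, being an infimum of affine functions. Hence also $V_n=\max_\Gamma\min_Qf(\Gamma,Q)$.

*A family of laws.* Let $\kappa=1/(2\sqrt e)$. For $v$ with $v^\top\Sigma^{-1}v\le1$, we have $\|v\|\le1$. Define $P_v$ by $Z\sim N(0,I)$, $Y\in\{-1,1\}$ and
$$\mathbb E[Y\mid Z]=m_v(Z)=\kappa\,e^{\|v\|^2/2}\sin\langle v,Z\rangle .$$
Then $|m_v|\le1/2$. Gaussian integration by parts gives $\theta=\kappa v$, so $P_v\in\mathcal P(\Sigma)$. Under $P_0$ the label is independent of $Z$, and $dP_v/dP_0=1+Ym_v(Z)$.

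*Information in one example.* We will bound a Bayes risk, so we may assume that the learner is deterministic and requests exactly $k$ distinct coordinates per example. Condition on the earlier examples. Let $S$ be the set requested in the current one, and write $\Pi=\Pi_S$.

Apply Gram–Schmidt to the vectors $\Sigma^{1/2}e_i$ in the order requested, obtaining $o_1,\dots,o_k$. The record of the example is equivalent to $(Y,g_1,\dots,g_k)$, where $g_l=\langle o_l,Z\rangle$. The vector $o_l$ is determined by $(Y,g_1,\dots,g_{l-1})$.

By induction on $l$, under $P_0$ and given $(Y,g_1,\dots,g_l)$, the component of $Z$ orthogonal to $o_1,\dots,o_l$ is standard Gaussian on that orthogonal complement. This has two consequences.

First, $\Pi Z=\sum_lg_lo_l$ is a sum of martingale differences, so for every fixed $h$,
$$\mathbb E_0\langle h,\Pi Z\rangle^2=h^\top\mathbb E_0[\Pi]\,h .$$

Second, integrating out $(I-\Pi)Z$ shows that the density of the record under $P_v$, relative to $P_0$, is
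$$p_v=1+Y\kappa\,e^{\|\Pi v\|^2/2}\sin\langle v,\Pi Z\rangle\ \ge\ \tfrac12 .$$

The derivative of $p_v$ with respect to $v$ in direction $h$ is
$$\partial_hp_v=Y\kappa\,e^{\|\Pi v\|^2/2}\big\{\langle h,\Pi v\rangle\sin\langle v,\Pi Z\rangle+\langle h,\Pi Z\rangle\cos\langle v,\Pi Z\rangle\big\}.$$
By Cauchy–Schwarz, $(\partial_hp_v)^2\le\frac14\{h^\top\Pi h+\langle h,\Pi Z\rangle^2\}$. Consequently
$$\mathbb E_0\big[(\partial_hp_v)^2/p_v\big]\le h^\top\mathbb E_0[\Pi]\,h .$$
The conditional Fisher information of each example is thus at most $\mathbb E_0[\Pi]$, an element of $\mathcal Q_k$.

*The Bayes risk.* Fix $\Gamma\in\mathcal G$. Choose an orthogonal $O$ such that $B=\Gamma^{1/2}O$ makes $B^\top\Sigma^{-1}B$ diagonal. This diagonal matrix has trace at most 1. Hence $v=Bw$ satisfies $v^\top\Sigma^{-1}v\le1$ for all $w\in[-1,1]^d$.

Give $w$ independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density vanishes at the endpoints and has Fisher information $\pi^2$. Let $s$ be the gradient in $w$ of the log joint density of $w$ and all records. Given $w$, the scores of successive records are martingale differences. Therefore
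$$\mathbb E[ss^\top]\preceq\pi^2I+nB^\top\bar QB,$$
where $\bar Q\in\mathcal Q_k$ averages the bounds above over examples, histories and the prior.

Let $\hat w$ be the posterior mean. Integration by parts gives $\mathbb E[(\hat w-w)s^\top]=I$. The matrix Cauchy–Schwarz inequality then gives
$$\mathbb E(\hat w-w)(\hat w-w)^\top\succeq(\mathbb E[ss^\top])^{-1}\succeq\pi^{-2}(I+nB^\top\bar QB)^{-1}.$$
The Bayes estimator of $\theta$ is $\kappa B\hat w$. Every learner therefore has Bayes risk at least $\kappa^2\pi^{-2}\min_Qf(\Gamma,Q)$. Maximize over $\Gamma$ and use $4e\pi^2<108$. ∎

**Proof of Proposition 2.** Let $\sigma_k$ be the $k$th elementary symmetric polynomial, and let $\lambda_{-j}$ omit $\lambda_j$. The sum $\sum_{|S|=k}\det\Sigma_S=\sigma_k(\lambda)$ is invariant under orthogonal conjugation of $\Sigma$.

Its gradient in $\Sigma$ is $\sum_S\det(\Sigma_S)\Sigma_S^+$. Computed in the eigenbasis, the same gradient is $\sum_j\sigma_{k-1}(\lambda_{-j})u_ju_j^\top$. So under volume sampling,
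$$Q=\sum_jq_ju_ju_j^\top,\qquad q_j=\frac{\lambda_j\sigma_{k-1}(\lambda_{-j})}{\sigma_k(\lambda)}.\tag{3}$$

Every $k$-subset has at least $k-s$ indices greater than $s$. Comparing monomials gives
$$(k-s)\,\sigma_k\le T_s\,\sigma_{k-1},\tag{4}$$
whether the polynomials are evaluated at $\lambda$ or at $\lambda_{-j}$. Since $\sigma_k(\lambda)=\lambda_j\sigma_{k-1}(\lambda_{-j})+\sigma_k(\lambda_{-j})$, we obtain $1/q_j\le1+\tau_k/\lambda_j$.

Take $A=\sum_j(c_j/q_j)u_ju_j^\top$. The variance term in (2) is at most $n^{-1}\sum_jc_j^2(1+\tau_k/\lambda_j)$.

For (i), let $c_j=\mathbf 1\{j\le m\}$. The bias term in (2) is $\lambda_{m+1}$, and we minimize over $m$.

For (ii), let $c_j=\lambda_j/(\lambda_j+\mu)$. Then $\mathbb E\hat\beta$ minimizes $L(\beta)+\mu\|\beta\|^2$, and $\mathbb EL(\hat\beta)$ exceeds $L(\mathbb E\hat\beta)$ by at most the variance term. If $\operatorname{tr}\Sigma\le1$, that term is at most $1/(4n\mu)+1/(nk\mu^2)$. Take $\mu=n^{-1/2}+(nk)^{-1/3}$. ∎

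### A.3 Results for random eigenbases

We use two observations. First, $(M^{-1})_{jj}\ge1/M_{jj}$ for $M\succ0$. Thus, for $\Gamma=\sum_j\gamma_ju_ju_j^\top$,
$$f(\Gamma,Q)\ge\sum_j\frac{\gamma_j}{1+n\gamma_j\,u_j^\top Qu_j}.\tag{5}$$

Second, let $\Sigma=U\Lambda U^\top$ with $U$ Haar distributed, and fix a $k$-subset $S$. If $G$ consists of the columns of $U^\top$ indexed by $S$, then
$$U^\top\Pi_SU=\Lambda^{1/2}G(G^\top\Lambda G)^{-1}G^\top\Lambda^{1/2}.\tag{6}$$
The right side depends only on the column space of $G$, which is uniformly distributed. For each fixed $S$, we may therefore take $G$ to be a standard Gaussian matrix.

**Lemma 1.** *Let $G$ be a $D\times k$ standard Gaussian matrix with $k\le D$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_D)$. Compute $\tau$ from these $D$ eigenvalues. Put $\ell=\log(eD/k)$, $r_1=800k$ and $r_2=\lceil800k\ell\rceil$. With probability at least $1-3e^{-5k\ell}$:*

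- *all eigenvalues of $G^\top\Lambda G$ are at least $r_2\tau_{r_2}/2$;*
- *all but at most $\lceil\ell\rceil$ of them are at least $r_1\tau_{r_1}/8$.*

*Proof.* Let $b\in\{r_1,r_2\}$. The corresponding claim is trivial unless $\tau_b>0$. If exactly $s$ eigenvalues exceed $\tau_b$, then
$$\sum_j\min(\lambda_j,\tau_b)=s\tau_b+T_s\ge b\tau_b .$$
So there is a diagonal $W$ with $0\preceq W\preceq I$, $\operatorname{tr}W=b$ and $\Lambda\succeq\tau_bW$.

Apply F.1 with $x=b/100$ to the quadratic form of $G^\top WG$ at each point of a $1/4$-net of the unit sphere of $\mathbb R^k$. The net can be taken to have at most $9^k$ points, and it controls the norm up to a factor of 2. Hence
$$\mathbb P\big(\|G^\top WG-bI\|>b/2\big)\le2\cdot9^ke^{-b/100}.\tag{7}$$
With $b=r_2$, this proves the first claim with failure probability at most $2e^{-5k\ell}$.

For the second claim, take $b=r_1$ and $a=\lceil\ell\rceil$. We may assume $a\le k$. Let $\varphi(G)$ be the minimum of $\|W^{1/2}GO\|_F$ over $k\times a$ matrices $O$ with orthonormal columns. Then $\varphi$ is 1-Lipschitz in the Frobenius norm, and $\varphi^2$ is the sum of the $a$ smallest eigenvalues of $G^\top WG$.

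By (7), the median of $\varphi$ is at least $\sqrt{ab/2}$. By F.2, $\varphi^2\ge ab/8$ except with probability $e^{-ab/16}\le e^{-5k\ell}$. On that event, the $a$th smallest eigenvalue of $G^\top WG$ is at least $b/8$. ∎

**Proof of Proposition 3.** Use Lemma 1 with $D=d$, so that $r_2=k'$. Put $\omega_j=(1+\tau_{k'}/\lambda_j)/n$. We claim that, with the stated probability,
$$n\,u_j^\top\Pi_Su_j\le2/\omega_j\quad\text{for all $j$ and all $k$-subsets $S$}.\tag{8}$$
This event does not depend on $n$. It always holds if $\tau_{k'}=0$, so suppose $\tau_{k'}>0$.

Fix $S$. By F.1, each row of $G$ has squared norm at most $17k\ell\le k'/2$, except with probability $e^{-5k\ell}$. Lemma 1 and (6) then give $u_j^\top\Pi_Su_j\le\min(1,\lambda_j/\tau_{k'})$, which implies (8) for this $S$. There are at most $e^{k\ell}$ subsets, and $e^{k\ell}\ge ed$. The total failure probability is at most $(d+3)e^{-4k\ell}\le1/(10d^3)$.

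Write $F=F_n(\tau_{k'})$, and let $m$ be the number of eigenvalues that are at least $F/2$. Since $\lambda_{m+1}<F/2$, we have $\sum_{j\le m}\omega_j\ge F/2$. Choose $\gamma_j\in[0,\omega_j]$ for $j\le m$ with sum $F/2$, and set the other $\gamma_j$ to zero.

Then $\sum_j\gamma_j/\lambda_j\le1$, so $\Gamma\in\mathcal G$. By (5) and (8), $f(\Gamma,Q)\ge F/6$ for every $Q\in\mathcal Q_k$. Apply Proposition 1. ∎

The same argument, using only $Q\preceq I$, gives $\mathcal R_n(\Sigma,k)\ge F_n(0)/648$ in every eigenbasis.

**Lemma 2.** *There is a constant $C_1\ge2$ with the following property. Suppose $C_1k\le m\le d/2$. Define $\ell,r_1,r_2$ and $\tau$ as in Lemma 1 with $D=2m$, and put*
$$\iota=\frac{k}{r_1\tau_{r_1}}+\frac{\min(k,\ell)}{r_2\tau_{r_2}}.$$
*Then $r_2\le m$, and for some eigenbasis,*
$$V_n(\Sigma,k)\ge\frac{\lambda_{2m}}{1+72\,n\,\iota\,\lambda_{m+1}^2/m}.$$

*Proof.* The inequality $r_2\le m$ holds once $m/k$ exceeds a constant. Let $\Sigma$ be block diagonal. Its first block has eigenvalues $\lambda_1,\dots,\lambda_{2m}$ and a Haar eigenbasis, and its second block is diagonal.

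For $j\le2m$, the quantity $u_j^\top\Pi_Su_j$ depends only on $S\cap[2m]$ and increases with that set. It therefore suffices to consider $k$-subsets of $[2m]$.

Fix such a subset and apply (6) to the first block. Let $G'$ consist of the last $m$ rows of $G$. By F.2, $\|G'\|^2\le9m$ except with probability $e^{-m/2}\le e^{-5k\ell}$. On the event of Lemma 1, $\operatorname{tr}(G^\top\Lambda G)^{-1}\le8\iota$. Hence
$$\frac1m\sum_{j=m+1}^{2m}u_j^\top\Pi_Su_j\le\frac{\lambda_{m+1}}m\,\|G'\|^2\operatorname{tr}(G^\top\Lambda G)^{-1}\le72\,\iota\,\lambda_{m+1}.$$
The union bound over subsets has failure probability at most $4e^{-4k\ell}<1$. So some eigenbasis satisfies this inequality for all $S$.

Take $\gamma_j=\lambda_{2m}/m$ for $m<j\le2m$, and zero otherwise. Then $\Gamma\in\mathcal G$, and (5) with Jensen's inequality gives the result. ∎

**Proof of Proposition 4.** Constants here may depend on $\alpha$. Taking $s=\lfloor k/2\rfloor$ gives $\tau_k\lesssim k^{-\alpha}$. Let
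$$M=\min\{n^{1/(\alpha+1)},\,(nk^\alpha)^{1/(2\alpha+1)}\}.$$
Proposition 2 with $m=\lfloor M\rfloor$ gives
$$\mathcal R_n\lesssim M^{-\alpha}+M/n+k^{-\alpha}M^{1+\alpha}/n\lesssim M^{-\alpha}\le\psi .$$

For the lower bound, let $m=\lceil(nk^\alpha)^{1/(2\alpha+1)}\rceil$. If $m<C_1k$, then $k\gtrsim n^{1/(\alpha+1)}$. In that case $\psi\lesssim n^{-\alpha/(\alpha+1)}\lesssim F_n(0)$, and we are done.

Otherwise $k\le n^{1/(\alpha+1)}$. It follows that $2m\le d$, $\psi\lesssim m^{-\alpha}$ and $\ell\lesssim\log(en)$. In Lemma 2 we have $\tau_b\ge\lambda_b=b^{-\alpha}$ for $b\le2m$, so
$$\iota\lesssim k^\alpha+\ell(k\ell)^{\alpha-1}=k^\alpha(1+\ell^\alpha/k).$$
Since $nk^\alpha\le m^{2\alpha+1}$, Lemma 2 gives $V_n\gtrsim m^{-\alpha}/(1+\ell^\alpha/k)$. Apply Proposition 1. ∎

### A.4 Results for unknown covariance

**Proof of Proposition 5(i).** Put $\eta=t/d$ and $K=\Sigma+\eta I$. For $i\notin S$, define
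$$\rho_i(S)=\min_{\operatorname{supp}a\subseteq S}(e_i-a)^\top K(e_i-a)=\frac{\det K_{S\cup\{i\}}}{\det K_S}.$$
The eigenvalues of $K$ beyond the $k$th sum to at most $2t$. If $S$ is a volume sample of size $2k$ for $K$, then (4), applied to the eigenvalues of $K$, gives
$$\mathbb E\sum_{i\notin S}\rho_i(S)=(2k+1)\frac{\sigma_{2k+1}}{\sigma_{2k}}\le\frac{2k+1}{k+1}\,2t\le4t.\tag{9}$$

*Estimating residuals.* Let $M=O(k\log2k)$ be the number of steps in F.4 for $s=2k$. Put
$$J=\lceil\log_2(2d)\rceil,\qquad\zeta=\frac1{32M},\qquad\delta=\min\Big\{\frac1{16M},\frac1{2dJ}\Big\}.$$

For $|S|\le2k$, a *sweep* splits the complement of $S$ into at most $\lceil d/k\rceil$ blocks of size at most $k$. For each block, let $E$ be its union with $S$. The sweep observes $X_E$ on $N$ fresh examples and estimates $K_E$ by the average of $X_EX_E^\top+\eta I$.

After multiplication on both sides by $K_E^{-1/2}$, these matrices have mean $I$ and norm at most $2/\eta$. By F.3, with $N=C(\log d)/(\eta\zeta^2)$, all the estimates lie between $(1-\zeta)K_E$ and $(1+\zeta)K_E$ with probability at least $1-\delta$. Call such a sweep *accurate*.

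In an accurate sweep, the empirical minima $\hat\rho_i$ are within a factor $1\pm\zeta$ of $\rho_i(S)$. The empirical minimizers $\hat a_i$ satisfy $\mathbb E(X_i-\hat a_i^\top X)^2\le\hat\rho_i/(1-\zeta)$ for a fresh $X$.

*The pilot.* Run the chain of F.4 for $M$ steps, using a fresh sweep at each step to estimate the transition probabilities. Each transition changes by at most $2\zeta+\delta$ in total variation. The final set is therefore within distance $1/4$ of a volume sample. By (9) and Markov's inequality, it satisfies $\sum_i\rho_i(S)\le16t$ with probability at least $1/2$.

Perform $J$ independent runs, sweep each final set, and keep the set $S$ with the smallest $\sum_i\hat\rho_i$. Define $\hat X$ by keeping $X_i$ for $i\in S$, using $\hat a_i^\top X$ for $i\notin S$, and projecting the result onto the unit ball.

With probability at least $1-1/d$, some run succeeds and all final sweeps are accurate. On this event the mean squared imputation error is at most $16t(1+\zeta)/(1-\zeta)\le18t$. It is always at most 4. Averaging over the pilot,
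$$\mathbb E\|X-\hat X\|^2\le18t+4/d .$$
The pilot uses $O(JMNd/k)=O\{k^2d^2(\log d)^5/t\}$ examples. This is at most $n/2$ when the constant in the hypothesis is large enough.

*Gradient descent.* On the remaining $n'\ge n/2$ examples, run projected stochastic gradient descent over the unit ball, starting from zero. At an iterate $\beta$, form $\tilde X$ as in (1).

As in [3], independently draw one more index $j$ with probability $\beta_j^2/\|\beta\|^2$, and put $\phi=\|\beta\|^2X_j/\beta_j-Y$. If $\beta=0$, put $\phi=-Y$. This uses at most $3k+1$ attributes.

Given the past and $(X,Y)$, the variables $\phi$ and $\tilde X$ are independent. Their means are $X^\top\beta-Y$ and $X$. Their second moments are at most $4$ and $1+(d/k)\|X-\hat X\|^2$. So $2\phi\tilde X$ is unbiased for $\nabla L(\beta)$, and its expected squared norm is at most $g^2=16(5+18dt/k)$.

With step size $\varepsilon$, the usual telescoping inequality bounds the excess risk of the averaged iterate by $1/(2\varepsilon n')+\varepsilon g^2/2$. Taking $\varepsilon=1/(g\sqrt{n'})$ gives $g/\sqrt{n'}$. ∎

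**Proof of Proposition 5(ii).** Let $m=\lfloor d/2\rfloor$ and $\gamma=\sqrt{dt/(kn)}$. The lower bound on $n$ gives $\gamma\le t/(4d)$. Set $\lambda_j=t/(4d)$ for $j\le m$ and $\lambda_j=\gamma$ for $j>m$.

Apply Lemma 2 with budget $3k+1$. For $b\le m$ we have $b\tau_b\ge m\lambda_1\ge t/12$. Hence $\iota\lesssim k/t$ and $n\iota\gamma^2/m\lesssim1$. By Proposition 1, for a suitable eigenbasis every learner has risk at least $c\gamma$ under some law with $X\sim N(0,\Sigma)$ and $\|\beta^*\|\le1$.

Now replace $X$ by $X\mathbf 1\{\|X\|\le1\}$. The new covariance is at most $\Sigma$, so the new law has $T_k\le t$. By F.1,
$$\mathbb P(\|X\|>1)\le\mathbb P(\chi_d^2>4d)\le e^{-2d/3}.$$
The two samples can thus be coupled to agree except with probability $ne^{-2d/3}\le e^{-d/3}$.

On the unit ball, both risk functions are bounded by 4. They differ by at most
$$\mathbb E\big[(1+\|X\|)^2\mathbf 1\{\|X\|>1\}\big]\le Ce^{-d/3}.$$
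The learner's excess risk under the bounded law is therefore at least $c\gamma-Ce^{-d/3}$. Finally, $\gamma\ge n^{-1/2}\ge e^{-d/8}$, so this is at least $c\gamma/2$ once $d$ exceeds a constant. ∎
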